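\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\menge}[2]{\bigl\{{#1}\bigm|{#2}\bigr\}}
\renewcommand{\leq}{\leqslant}
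\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cran}{\overline{ran}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator{\caff}{\overline{aff}}

\title{On the Exact Hypothesis in the\\
Composite Br\'ezis--Haraux Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
B\`ui extended the Br\'ezis--Haraux theorem to operators
$A+\sum_kL_k^*\circ B_k\circ L_k$ in which the $B_k$ are
$3^*$-monotone. We prove this range formula for a strictly larger class
of operators $B_k$, described through support functions of their graphs.
We then show that, under the standard qualification condition, no other
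maximally monotone operator can be added to the class. The
characterization holds in every real Hilbert space, with no assumption
on the domain or the range of the operator.

\smallskip
\textbf{Keywords.}
Br\'ezis--Haraux theorem; composite monotone operator; range;
skew operator; surjectivity.

\smallskip
\textbf{2020 Mathematics Subject Classification.} 47H04; 47H05; 47J05.
\end{quote}

The Br\'ezis--Haraux theorem \cite[Th\'eor\`emes~3 et~4]{BH} compares
the range of a sum of two monotone operators with the sum of their
ranges. B\`ui \cite[Theorem~8]{Bui} recently merged its two parts, and
the composite version of Pennanen \cite{Pen}, into one statement. Let
$A$ be monotone, let the $B_k$ be $3^*$-monotone, let the $L_k$ be
linear, and set $D=\bigcap_{k\in K}L_k^{-1}(\dom B_k)$. If the operator
on the left-hand side below is maximally monotone, then
\begin{equation}
\label{e:bui}
\ran\Bigl(A+\sum_{k\in K}L_k^*\circ B_k\circ L_k\Bigr)
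\simeq A(D)+\sum_{k\in K}L_k^*(\ran B_k),
\end{equation}
where $\simeq$ means equality of closures and of relative interiors.
The Banach space versions of the Br\'ezis--Haraux theorem in
\cite{Reich,Yao} also rest on $3^*$-monotonicity. Other sufficient
conditions, involving growth at infinity or recession functions, are
found in \cite{ACM,BN,Browder}. As far as we know, the operators $B_k$
for which \eqref{e:bui} is valid have not been identified.

The purpose of this note is to identify them. Theorem~\ref{t:1} contains
\cite[Theorem~8]{Bui} and extends \eqref{e:bui} to operators which we
call \emph{strongly skew-rectangular}. The new terms are subject to the
usual qualification condition, which is automatic when their domains are
open. Theorem~\ref{t:2} shows that strong skew-rectangularity is also
necessary, and that a weaker property is necessary and sufficient for
the equality of closures alone. The new class is strictly larger than
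the $3^*$-monotone one already in $\RR^2$, and also among bounded linear
operators. In infinite dimension it contains operators which violate the
$3^*$ inequality at a linear rate.

Throughout, $\HH$ and $\GG$ are real Hilbert spaces, scalar products are
written $\scal{\cdot}{\cdot}$, and sequences are indexed by $n\geq1$.
Unexplained notation is that of \cite{BC}. In particular,
$J_B=(\Id+B)^{-1}$, and $P_C$ and $N_C$ are the projector and the normal
cone operator of a closed convex set $C$. A monotone operator
$B\colon\GG\to2^{\GG}$ is \emph{$3^*$-monotone}, or \emph{rectangular},
if
\begin{equation}
\label{e:3star}
(\forall d\in\dom B)(\forall s\in\ran B)\quad
\inf_{(y,v)\in\gra B}\scal{y-d}{v-s}>-\infty.
\end{equation}
An operator $L\colon\HH\to2^{\GG}$ is \emph{linear} if $\gra L$ is a
vector subspace, and $u\in L^*v$ then means that
$\scal{x}{u}=\scal{y}{v}$ for every $(x,y)\in\gra L$. A \emph{skew
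operator} is a bounded linear operator $S\colon\GG\to\GG$ such that
$S^*=-S$.

\begin{notation}
\label{n:1}
Given a set $C$, $\rint C$ is its interior relative to its closed affine
hull $\caff C$, and $\cone C=\bigcup_{t>0}tC$. As in \cite{Bui},
$C\simeq C'$ means that $\overline{C}=\overline{C'}$ and
$\rint C=\rint C'$. For a nonempty set $E\subset\GG\times\GG$, we denote
by $E^\square$ the Cartesian product of its two coordinate projections,
and we set
\begin{equation}
\sigma_E\colon(e,f)\mapsto
\sup_{(y,v)\in E}\bigl(\scal{e}{v}+\scal{y}{f}\bigr).
\end{equation}
Finally, $\Lambda$ is the set of finitely supported sequences
$(\lambda_n)$ in $[0,+\infty[$ such that $\sum_n\lambda_n^2=1$.
\end{notation}

The function $\sigma_E$ is sublinear. If $E$ lies in the ball of center
$0$ and radius $\mu$, then $\sigma_E$ is $\mu$-Lipschitzian, and
therefore
\begin{equation}
\label{e:box}
\sigma_{E^\square}(e,f)=\sigma_E(e,0)+\sigma_E(0,f)
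\leq\sigma_E(e,f)+2\mu\min\{\norm{e},\norm{f}\}.
\end{equation}

\begin{definition}
\label{d:1}
Let $B\colon\GG\to2^{\GG}$ be maximally monotone.
\begin{enumerate}
\item
The \emph{skew hull} of $B$ is the operator $\widehat{B}$ whose graph
consists of the pairs $(d,s)$ such that
$\scal{e}{s}+\scal{d}{f}\leq\sigma_{\gra B}(e,f)$ whenever
$\scal{e}{f}=0$.
\item
$B$ is \emph{skew-rectangular} if
$\dom B\times\ran B\subset\gra\widehat{B}$, that is,
\begin{equation}
\label{e:sr}
\scal{e}{f}=0\quad\Longrightarrow\quad
\sigma_{\gra B}(e,f)=\sigma_{\dom B\times\ran B}(e,f).
\end{equation}
\item
A bounded sequence $(e_n,f_n)$ in $\GG\times\GG$ is \emph{normal} to $B$
if the vectors $e_1,f_1,e_2,f_2,\ldots$ are pairwise orthogonal and
$\sigma_E(e_n,f_n)\to0$ for every nonempty bounded set
$E\subset\gra B$.
\item
$B$ is \emph{strongly skew-rectangular} if it is skew-rectangular and,
for every sequence $(e_n,f_n)$ normal to $B$ and every nonempty bounded
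set $E\subset\gra B$,
\begin{equation}
\label{e:ssr}
\inf_{\lambda\in\Lambda}
\sigma_{E^\square}\Bigl(\sum_n\lambda_n(e_n,f_n)\Bigr)\leq0.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}
\label{r:1}
\leavevmode
\begin{enumerate}
\item
Subsequences of normal sequences are normal. A bounded orthogonal
sequence converges weakly to $0$, so in Definition~\ref{d:1}(iii) it is
enough to check that $\limsup\sigma_E(e_n,f_n)\leq0$.
\item
If $\GG$ is finite-dimensional, normal sequences are eventually zero.
Then \eqref{e:ssr} is automatic and only \eqref{e:sr} remains. Other
simplifications are given in Corollaries~\ref{c:1} and~\ref{c:3}.
\item
The equality in \eqref{e:sr} is trivial if $e=0$ or if
$\sigma_{\gra B}(e,f)=+\infty$.
\end{enumerate}
\end{remark}

We first collect the known results that will be used.

\begin{lemma}
\label{l:1}
The following hold:
\begin{enumerate}
\item
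\textup{\cite[Th\'eor\`eme~2.2 and Proposition~2.6]{Brezis}, applied to
$M^{-1}$.}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone. Then $\cran M$ is
convex. If $w\notin\ran M$, $u_n=J_{n^{-1}M^{-1}}w$, and
$x_n=n(w-u_n)$, then $(x_n,u_n)\in\gra M$, $u_n\to P_{\cran M}w$, and
$0<\norm{x_n}\to+\infty$.
\item
\textup{\cite[Lemma~2]{Bui}}
If $\emp\neq C\subset W\subset\HH$, $\conv W\subset\overline{C}$, and
$\rint(\conv W)\subset C$, then $C\simeq W\simeq\conv W$.
\item
\textup{\cite[Chapters~20 and~25]{BC}}
A continuous monotone operator from $\HH$ to $\HH$ is maximally
monotone. If $A\colon\HH\to2^{\HH}$ and $B\colon\GG\to2^{\GG}$ are
maximally monotone, $L\colon\HH\to\GG$ is linear and bounded, and
$\cone(\dom B-L(\dom A))$ is a closed vector subspace, then
$A+L^*\circ B\circ L$ is maximally monotone.
\end{enumerate}
\end{lemma}

The next lemma explains why only orthogonal pairs $(e,f)$ appear in
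Definition~\ref{d:1}.

\begin{lemma}
\label{l:2}
Let $B\colon\GG\to2^{\GG}$ be monotone, let $(y_n,v_n)$ be a sequence in
$\gra B$, and let $0<t_n\to+\infty$. Suppose that
\begin{equation}
\frac{(y_n,v_n)}{t_n}\weakly(e,f)
\quad\text{and}\quad
\lim_{i,n\to+\infty}\frac{\scal{y_n-y_i}{v_n-v_i}}{t_n+t_i}=0.
\end{equation}
Then $\scal{e}{f}=0$ and
$\scal{y_n}{v_n}/t_n\to\sigma_{\gra B}(e,f)\in\RR$.
\end{lemma}
\begin{proof}
Set $c_n=\scal{y_n}{v_n}/t_n$, $\sigma=\sigma_{\gra B}(e,f)$, and
$\theta\colon(d,s)\mapsto\scal{e}{s}+\scal{d}{f}$. For every fixed
$(d,s)$,
\begin{equation}
\label{e:exp}
\scal{y_n-d}{v_n-s}/t_n=c_n-\theta(d,s)+o(1).
\end{equation}
By monotonicity, $\sigma\leq\liminf c_n$. Let $\varepsilon>0$. For $i$
large enough, we use \eqref{e:exp} with $(d,s)=(y_i,v_i)$ and let
$n\to+\infty$ to get
\begin{equation}
\sigma\leq\liminf c_n\leq\limsup c_n
\leq\theta(y_i,v_i)+\varepsilon\leq\sigma+\varepsilon.
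\end{equation}
Thus $\sigma\in\RR$, $c_n\to\sigma$, and $\theta(y_i,v_i)\to\sigma$.
Consequently $2\scal{e}{f}=\lim\theta(y_i,v_i)/t_i=0$.
\end{proof}

We also need an elementary variant of the Bessaga--Pe{\l}czy\'nski
selection principle \cite{BP}.

\begin{lemma}
\label{l:3}
Suppose that $e_n\weakly0$ and $f_n\weakly0$ in $\GG$, and that
$\scal{e_n}{f_n}\to0$. Then there exist $n_1<n_2<\cdots$ and pairwise
orthogonal vectors $e'_1,f'_1,e'_2,f'_2,\ldots$ such that
$e_{n_i}-e'_i\to0$ and $f_{n_i}-f'_i\to0$.
\end{lemma}
\begin{proof}
Once $n_1,\ldots,n_{i-1}$ are chosen, let $\Pi_i$ be the projector onto
the span of the vectors $e_{n_j}$ and $f_{n_j}$ with $j<i$, and choose a
larger index $n_i$ such that
$\norm{\Pi_ie_{n_i}}+\norm{\Pi_if_{n_i}}\leq1/i$. Set
$a_i=e_{n_i}-\Pi_ie_{n_i}$, $b_i=f_{n_i}-\Pi_if_{n_i}$, and
$\delta_i=\scal{a_i}{b_i}$. The subspaces $\RR a_i+\RR b_i$ are pairwise
orthogonal and $\delta_i\to0$. Let $(e'_i,f'_i)$ be $(0,b_i)$ if
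$\norm{a_i}^2\leq|\delta_i|$, and $(a_i,b_i-\delta_ia_i/\norm{a_i}^2)$
otherwise. Then $\scal{e'_i}{f'_i}=0$ and
$\norm{(e'_i,f'_i)-(a_i,b_i)}\leq\sqrt{|\delta_i|}$.
\end{proof}

Here is our extension of \eqref{e:bui}. The use of regularized solutions
and of uniform boundedness in its proof goes back to \cite{BH}, and
normalizing unbounded sequences is the basic device of recession
analysis \cite{ACM,BN}.

\begin{theorem}
\label{t:1}
Let $(\GG_k)_{k\in K}$ be finitely many real Hilbert spaces, let $K$ be
the disjoint union of two possibly empty sets $K_0$ and $K_1$, and let
$A\colon\HH\to2^{\HH}$ be monotone. For $k\in K_0$, let
$B_k\colon\GG_k\to2^{\GG_k}$ be $3^*$-monotone and let
$L_k\colon\HH\to2^{\GG_k}$ be linear. For $k\in K_1$, let
$B_k\colon\GG_k\to2^{\GG_k}$ be maximally monotone and let
$L_k\colon\HH\to\GG_k$ be linear and bounded. Set
\begin{equation}
\begin{aligned}
&M=A+\sum_{k\in K}L_k^*\circ B_k\circ L_k,
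&&A_0=A+\sum_{k\in K_0}L_k^*\circ B_k\circ L_k,\\
&D=\bigcap_{k\in K}L_k^{-1}(\dom B_k),
&&W=A(D)+\sum_{k\in K}L_k^*(\ran B_k),
\end{aligned}
\end{equation}
and
$Q=\menge{(d_k-L_kz)_{k\in K_1}}{z\in\dom A_0,\ d_k\in\dom B_k}$.
Suppose that $M$ is maximally monotone and that
\begin{equation}
\label{e:cq}
\cone Q\ \text{is a closed vector subspace of}\
\textstyle\bigoplus_{k\in K_1}\GG_k,
\end{equation}
a condition which is void if $K_1=\emp$. Then the following hold:
\begin{enumerate}
\item
$\cran M$ is the closure of
\begin{equation}
\widehat{W}=\bigcup_{z\in D}\Bigl(Az+\sum_{k\in K_0}L_k^*(\ran B_k)
+\sum_{k\in K_1}L_k^*\bigl(\widehat{B}_k(L_kz)\bigr)\Bigr).
\end{equation}
\item
Suppose that the operators $(B_k)_{k\in K_1}$ are skew-rectangular. Then
$\cran M=\overline{W}$.
\item
Suppose that the operators $(B_k)_{k\in K_1}$ are strongly
skew-rectangular. Then $\ran M\simeq W\simeq\conv W$.
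\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, $\sum_k$ stands for $\sum_{k\in K_1}$. Since
$\emp\neq\dom M\subset D\cap\dom A_0$ and
$\gra B_k\subset\gra\widehat{B}_k$ for $k\in K_1$, we have
$\ran M\subset W\cap\widehat{W}$. Set
\begin{equation}
\widetilde{A}\colon z\mapsto Az+\sum_{k\in K_0}L_k^*(\ran B_k)
\quad\text{and}\quad
\eta\colon(z,p)\mapsto\inf_{(x,r)\in\gra A_0}\scal{x-z}{r-p}.
\end{equation}
The operator $A_0$ is monotone, so $\eta\geq0$ on $\gra A_0$. Moreover,
the computation in the proof of \cite[Theorem~8]{Bui} gives
\begin{equation}
\label{e:eta}
(\forall z\in D)(\forall p\in\widetilde{A}z)\quad\eta(z,p)>-\infty.
\end{equation}
Indeed, for $k\in K_0$ choose $d_k\in(L_kz)\cap\dom B_k$ and
$s_k\in\ran B_k$ so that $p\in Az+\sum_{k\in K_0}L_k^*s_k$. The
monotonicity of $A$ and the definition of the adjoint yield
$\eta(z,p)\geq\sum_{k\in K_0}\inf_{(y,v)\in\gra B_k}
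\scal{y-d_k}{v-s_k}$, which is finite by \eqref{e:3star}.

We begin with a construction valid for any $w_0\in\HH\setminus\ran M$.
Let $(x_n,u_n)$ be the sequence associated with $w_0$ in
Lemma~\ref{l:1}(i), and set $t_n=\norm{x_n}$ and $y_{k,n}=L_kx_n$ for
$k\in K_1$. Write
\begin{equation}
\label{e:dec}
u_n=r_n+\sum_kL_k^*v_{k,n},\quad\text{where}\quad v_{k,n}\in B_ky_{k,n},
\end{equation}
with $r_n\in A_0x_n$. Then, for all $i$ and $n$, all
$z\in D\cup\dom A_0$, and all $p\in\HH$,
\begin{equation}
\label{e:r}
\scal{x_n-x_i}{r_n-r_i}\geq0
\quad\text{and}\quad
\scal{x_n-z}{r_n-p}\geq\eta(z,p).
\end{equation}
Set $Z=\cone Q$ and let $(\nu_k)_{k\in K_1}\in Z^\perp$. Then
$\sum_k\scal{d_k}{\nu_k}=\scal{z}{\sum_kL_k^*\nu_k}$ for all
$d_k\in\dom B_k$ and $z\in\dom A_0$. Hence $\scal{\cdot}{\nu_k}$ is
constant on $\dom B_k$, and $\scal{\cdot}{\sum_kL_k^*\nu_k}$ is constant
on $D\cup\dom A_0$. By maximality, $B_ky-\nu_k\subset B_ky$ for every
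$y\in\GG_k$. Thus \eqref{e:dec} and \eqref{e:r} remain true if, for each
$n$, we replace $v_{k,n}$ by $v_{k,n}-\nu_{k,n}$ and $r_n$ by
$r_n+\sum_kL_k^*\nu_{k,n}$, where $(\nu_{k,n})_{k\in K_1}\in Z^\perp$.
Only \eqref{e:dec} and \eqref{e:r} are used below, so we may assume that
$(v_{k,n})_{k\in K_1}\in Z$.

Let $(z,p)\in\gra A_0$ and, for $k\in K_1$, let $(d_k,s_k)\in\gra B_k$.
Adding the inequalities $\scal{x_n-z}{r_n-p}\geq0$ and
$\scal{y_{k,n}-d_k}{v_{k,n}-s_k}\geq0$, we obtain from \eqref{e:dec}
that
\begin{equation}
\label{e:bound}
\sum_k\scal{d_k-L_kz}{v_{k,n}}
\leq\scal{x_n-z}{u_n-p}-\sum_k\scal{y_{k,n}-d_k}{s_k}.
\end{equation}
The right-hand side is $O(t_n)$. By \eqref{e:cq} and the uniform
boundedness principle in $Z$, the sequences $(v_{k,n}/t_n)$ are bounded.
After passing to a subsequence,
\begin{equation}
g_n=\frac{x_n}{t_n}\weakly g,\qquad
e_{k,n}=\frac{y_{k,n}}{t_n}\weakly L_kg,\qquad
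f_{k,n}=\frac{v_{k,n}}{t_n}\weakly f_k,
\end{equation}
for some $g\in\HH$ and $(f_k)_{k\in K_1}\in Z$. Note that
$g_n=(w_0-u_n)/\norm{w_0-u_n}$. Next, \eqref{e:dec}, \eqref{e:r}, and
monotonicity give, for every $k\in K_1$,
\begin{equation}
0\leq\scal{y_{k,n}-y_{k,i}}{v_{k,n}-v_{k,i}}
\leq\scal{x_n-x_i}{u_n-u_i}\leq(t_n+t_i)\norm{u_n-u_i}.
\end{equation}
Since $(u_n)$ converges strongly, Lemma~\ref{l:2} yields
\begin{equation}
\label{e:lim}
\scal{L_kg}{f_k}=0
\quad\text{and}\quad
\scal{y_{k,n}}{v_{k,n}}/t_n\to\sigma_{\gra B_k}(L_kg,f_k).
\end{equation}
Lastly, if $z\in D$, $p\in\HH$, $s_k\in\GG_k$, and
$w=p+\sum_kL_k^*s_k$, then \eqref{e:dec} and \eqref{e:r} imply that
\begin{equation}
\label{e:key}
\scal{x_n-z}{u_n-w}
\geq\eta(z,p)+\sum_k\scal{y_{k,n}-L_kz}{v_{k,n}-s_k}.
\end{equation}

(i): Let $w_0\in\widehat{W}\setminus\ran M$, say
$w_0=p+\sum_kL_k^*s_k$, where $z\in D$, $p\in\widetilde{A}z$, and
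$s_k\in\widehat{B}_k(L_kz)$. We take $w=w_0$ in \eqref{e:key}, divide by
$t_n$, and pass to the limit. By \eqref{e:eta}, \eqref{e:lim}, and the
definition of the skew hull,
\begin{equation}
-\lim\norm{w_0-u_n}\geq\sum_k\bigl(\sigma_{\gra B_k}(L_kg,f_k)
-\scal{L_kg}{s_k}-\scal{L_kz}{f_k}\bigr)\geq0.
\end{equation}
Hence $w_0\in\cran M$.

(ii): Here $\ran M\subset W\subset\widehat{W}$, and (i) applies.

(iii): By (ii) and Lemma~\ref{l:1}(i), $\conv W\subset\cran M$. In view
of Lemma~\ref{l:1}(ii), it suffices to derive a contradiction from the
existence of a point $w_0\in\rint(\conv W)\setminus\ran M$. For such a
point, $u_n\to w_0$, and the vectors $g_n$ and $g$ lie in the closed
vector subspace $V=(\caff W)-w_0$. For every $(x,u)\in\gra M$,
\begin{equation}
0\leq\scal{x_n-x}{u_n-u}/t_n\to\scal{g}{w_0-u}.
\end{equation}
Thus $\scal{g}{w_0-u}\geq0$ for every $u\in\cran M$. Taking
$u=w_0+\delta g$ with $\delta>0$ small, we get $g=0$. The right-hand
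side of \eqref{e:bound} is therefore $o(t_n)$. It follows that
$(f_k)_{k\in K_1}\in Z$ has a nonpositive scalar product with every
element of $Z$, so that $f_k=0$ for every $k\in K_1$. By \eqref{e:lim},
\begin{equation}
\label{e:zero}
g_n\weakly0,\qquad(e_{k,n},f_{k,n})\weakly(0,0),
\qquad\scal{y_{k,n}}{v_{k,n}}/t_n\to0.
\end{equation}
In particular $\scal{e_{k,n}}{f_{k,n}}\to0$. Further, for every nonempty
bounded set $E\subset\gra B_k$, monotonicity gives
\begin{equation}
\label{e:normal}
\sigma_E(e_{k,n},f_{k,n})\leq\frac{1}{t_n}
\Bigl(\scal{y_{k,n}}{v_{k,n}}+\sup_{(y,v)\in E}\scal{y}{v}\Bigr)\to0.
\end{equation}

For every integer $m\geq1$, let $E_{k,m}$ be the set of points of
$\gra B_k$ of norm at most $m$, and let $T_m$ be the set of tuples
$(z,p,(s_k)_{k\in K_1})$ such that
\begin{equation}
z\in D,\quad p\in\widetilde{A}z,\quad\norm{z}+\norm{p}\leq m,\quad
\eta(z,p)\geq-m,\quad(L_kz,s_k)\in E_{k,m}^\square.
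\end{equation}
With such a tuple we associate $w=p+\sum_kL_k^*s_k$, and we let $W_m$ be
the set of these vectors. The sets $W_m$ are bounded and, by
\eqref{e:eta}, they increase to $W$. Hence the closed sets $\cconv W_m$
cover $\rint(\conv W)$. Baire's theorem provides an integer $m$, fixed
from now on, as well as $w_1\in\HH$ and $\rho>0$, such that
\begin{equation}
\label{e:ball}
\menge{w_1+h}{h\in V,\ \norm{h}\leq\rho}\subset\cconv W_m.
\end{equation}

Call a set $I\subset K_1$ \emph{active} if there exist an orthonormal
sequence $(h_n)$ in $V$, sequences $(a_{k,n},b_{k,n})$ normal to $B_k$
for $k\in I$, and real numbers $0\leq\varepsilon_n\to0$ such that, for
every $n$ and every tuple in $T_m$,
\begin{equation}
\label{e:active}
\scal{h_n}{w}\leq\varepsilon_n+
\sum_{k\in I}\bigl(\scal{a_{k,n}}{s_k}+\scal{L_kz}{b_{k,n}}\bigr).
\end{equation}
We claim that $K_1$ is active. For a tuple in $T_m$, \eqref{e:key}
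yields
\begin{multline}
\scal{g_n}{w}-\sum_k\bigl(\scal{e_{k,n}}{s_k}+\scal{L_kz}{f_{k,n}}\bigr)
\\
\leq\scal{g_n}{u_n}+\frac{1}{t_n}\Bigl(m-\scal{z}{u_n-w}
-\sum_k\bigl(\scal{y_{k,n}}{v_{k,n}}+\scal{L_kz}{s_k}\bigr)\Bigr).
\end{multline}
By \eqref{e:zero}, the right-hand side tends to $0$ uniformly on $T_m$.
We apply Lemma~\ref{l:3} successively to each sequence
$(e_{k,n},f_{k,n})$ and, in $V$, to $(g_n,0)$, and we normalize the
vectors obtained from $g_n$. Along a subsequence, this replaces these
sequences by orthogonal ones, with errors that tend to $0$ in norm.
Since $T_m$ is bounded, the errors can be absorbed into $\varepsilon_n$.
The new sequences in $\GG_k\times\GG_k$ are normal by \eqref{e:normal}
and the Lipschitz continuity of $\sigma_E$. The claim follows.

We show next that, if $I$ is active and $j\in I$, then
$I\setminus\{j\}$ is active. Passing to a subsequence, we may assume
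that
\begin{equation}
\label{e:fast}
\varepsilon_n\leq2^{-n}\quad\text{and}\quad
(\forall k\in I)\;\;\sigma_{E_{k,m+n}}(a_{k,n},b_{k,n})\leq2^{-n}.
\end{equation}
Applying \eqref{e:ssr} to the tails of $(a_{j,n},b_{j,n})$, we find
$\lambda^1,\lambda^2,\ldots$ in $\Lambda$, each supported strictly to
the right of its predecessor, such that the vectors
\begin{equation}
h'_i=\sum_n\lambda^i_nh_n\quad\text{and}\quad
(a'_{k,i},b'_{k,i})=\sum_n\lambda^i_n(a_{k,n},b_{k,n})
\end{equation}
satisfy $\sigma_{E_{j,m}^\square}(a'_{j,i},b'_{j,i})\leq1/i$. The
sequence $(h'_i)$ is orthonormal. For $k\in I$, the vectors
$a'_{k,1},b'_{k,1},a'_{k,2},\ldots$ are pairwise orthogonal, and they
are bounded by Pythagoras' theorem. Since $\lambda^i_n\leq1$, and
$\lambda^i_n=0$ for $n<i$, sublinearity and \eqref{e:fast} give
$\sigma_{E_{k,m+i}}(a'_{k,i},b'_{k,i})\leq2^{1-i}$. Hence
$(a'_{k,i},b'_{k,i})$ is normal to $B_k$. Multiplying \eqref{e:active}
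by $\lambda^i_n$ and summing over $n$, we obtain, on $T_m$,
\begin{equation}
\scal{h'_i}{w}\leq2^{1-i}+\frac{1}{i}+\sum_{k\in I\setminus\{j\}}
\bigl(\scal{a'_{k,i}}{s_k}+\scal{L_kz}{b'_{k,i}}\bigr).
\end{equation}
So $I\setminus\{j\}$ is active.

By induction, $\emp$ is active: there is an orthonormal sequence $(h_n)$
in $V$ such that $\scal{h_n}{\cdot}\leq\varepsilon_n\to0$ on $W_m$,
hence on $\cconv W_m$. By \eqref{e:ball},
$\rho\leq\varepsilon_n-\scal{h_n}{w_1}\to0$, a contradiction.
\end{proof}

\begin{remark}
\label{r:2}
Let us relate Theorem~\ref{t:1} to earlier work.
\begin{enumerate}
\item
The case $K_1=\emp$ is \cite[Theorem~8]{Bui}, which contains
\cite[Th\'eor\`emes~3 et~4]{BH} for maximally monotone sums.
\item
Condition \eqref{e:cq} holds if some $z\in\dom A_0$ satisfies
$L_kz\in\inte\dom B_k$ for every $k\in K_1$. Since $\dom M\neq\emp$, it
is automatic when these domains are open. If $K_0=\emp$ and $A$ is
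maximally monotone, \eqref{e:cq} is the usual qualification condition of
Lemma~\ref{l:1}(iii), and it implies the maximality of $M$.
\item
Theorem~\ref{t:1}(i) requires no rectangularity of any kind from the
operators $(B_k)_{k\in K_1}$.
\item
Definition~\ref{d:1} is symmetric in the two coordinates, so strong
skew-rectangularity passes from $B$ to $B^{-1}$. Let
$A\colon\HH\to2^{\HH}$ and $B\colon\GG\to2^{\GG}$ be strongly
skew-rectangular, and let $L\colon\HH\to\GG$ be linear and bounded.
Apply Theorem~\ref{t:1}(iii) to the skew operator
$(x,v)\mapsto(L^*v,-Lx)$, the operators $A$ and $B^{-1}$, and the
coordinate projections. We find that the Kuhn--Tucker operator
$\mathcal{K}\colon(x,v)\mapsto(Ax+L^*v)\times(B^{-1}v-Lx)$ satisfies
\begin{equation}
\ran\mathcal{K}\simeq
\bigl(\ran A+L^*(\ran B)\bigr)\times\bigl(\dom B-L(\dom A)\bigr).
\end{equation}
For $3^*$-monotone operators, this is \cite[Example~12(ii)]{Bui}.
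\end{enumerate}
\end{remark}

We turn to necessity. A normal sequence gives rise to a skew
perturbation of $B$ whose range has empty interior.

\begin{lemma}
\label{l:4}
Let $B\colon\GG\to2^{\GG}$ be maximally monotone and let $(e_n,f_n)$ be
normal to $B$, with $\norm{e_n}=1$ for every $n$. Then the following
hold:
\begin{enumerate}
\item
$S\colon x\mapsto\sum_n(\scal{x}{f_n}e_n-\scal{x}{e_n}f_n)$ is a skew
operator, and $S^*e_n=f_n$ for every $n$.
\item
Let $S$ be any skew operator such that $S^*e_n=f_n$ for every $n$, and
let $C$ be a nonempty closed convex cone on which every
$\scal{e_n}{\cdot}$ is nonpositive. Then $\inte\ran(S+B+P_C)=\emp$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The operator $S$ is bounded by Bessel's inequality. We have
$\scal{x}{Sx}=0$ for every $x$, and $Se_n=-f_n$.

(ii): Otherwise, by Baire's theorem, there is a nonempty bounded set
$E\subset\gra B$ such that the closure of
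$\menge{Sy+v+P_Cy}{(y,v)\in E}$ contains a closed ball, say of center
$w$ and radius $\rho>0$. Since
$\scal{e_n}{Sy+v+P_Cy}\leq\scal{y}{f_n}+\scal{e_n}{v}$, we get
$\rho\leq\sigma_E(e_n,f_n)-\scal{e_n}{w}\to0$, which is impossible.
\end{proof}

\begin{theorem}
\label{t:2}
Let $B\colon\GG\to2^{\GG}$ be maximally monotone. Then the following are
equivalent:
\begin{enumerate}
\item
$B$ is strongly skew-rectangular.
\item
In the setting of Theorem~\ref{t:1}, $\ran M\simeq W$ whenever $B_k=B$
for every $k\in K_1$.
\item
For every skew operator $S$ on $\GG$ and every nonempty closed convex
cone $C\subset\GG$,
\begin{equation}
\ran(S+B+P_C)\simeq S(\dom B)+\ran B+C.
\end{equation}
\end{enumerate}
Likewise, the following are equivalent:
\begin{enumerate}[start=4]
\item
$B$ is skew-rectangular.
\item
In the setting of Theorem~\ref{t:1}, $\cran M=\overline{W}$ whenever
$B_k=B$ for every $k\in K_1$.
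\item
$\cran(S+B)=\overline{S(\dom B)+\ran B}$ for every skew operator $S$ on
$\GG$ of rank at most $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v): See Theorem~\ref{t:1}.

(ii)$\Rightarrow$(iii) and (v)$\Rightarrow$(vi): Take $\HH=\GG$, $A=S$,
$K_0=\{0\}$, $K_1=\{1\}$, $B_0=P_C$, $B_1=B$, and $L_0=L_1=\Id$, with
$C=\{0\}$ in the second case. As the gradient of a convex function,
$P_C$ is $3^*$-monotone \cite{BH}. Moreover $Q=\GG$, and $M$ is
maximally monotone by Lemma~\ref{l:1}(iii).

(vi)$\Rightarrow$(iv): Let $\scal{e}{f}=0$. By Remark~\ref{r:1}(iii) and
homogeneity, we may assume that $\norm{e}=1$. The skew operator
$S\colon x\mapsto\scal{x}{f}e-\scal{x}{e}f$ satisfies $S^*e=f$. The two
sides of the equality in \eqref{e:sr} are therefore the suprema of
$\scal{e}{\cdot}$ over $\ran(S+B)$ and over $S(\dom B)+\ran B$, and they
coincide by (vi).

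(iii)$\Rightarrow$(i): Taking $C=\{0\}$ gives (vi), so $B$ is
skew-rectangular. Suppose that there exist a sequence $(e_n,f_n)$ normal
to $B$, a nonempty bounded set $E\subset\gra B$, and $\rho>0$ such that
\begin{equation}
\label{e:dom}
(\forall\lambda\in\Lambda)\quad
\sigma_{E^\square}\Bigl(\sum_n\lambda_n(e_n,f_n)\Bigr)\geq\rho.
\end{equation}
By \eqref{e:box}, $\liminf\norm{e_n}>0$. We discard finitely many terms,
divide $(e_n,f_n)$ by $\norm{e_n}$, and decrease $\rho$, so as to have
$\norm{e_n}=1$ for every $n$. Let $S$ be as in Lemma~\ref{l:4}(i) and
set
\begin{equation}
C=\menge{u\in\GG}{(\forall n)\;\scal{e_n}{u}\leq0}
\quad\text{and}\quad
F=S\circ J_B\circ S^*+J_{B^{-1}}+P_C.
\end{equation}
By Lemma~\ref{l:4}(ii), $\inte\ran(S+B+P_C)=\emp$. On the other hand,
$\ran F\subset S(\dom B)+\ran B+C$. To contradict (iii), it is therefore
enough to show that $\inte\ran F\neq\emp$.

Every firmly nonexpansive operator $R\colon\GG\to\GG$ satisfies, for all
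$x$ and $a$ in $\GG$,
\begin{equation}
\label{e:firm}
\scal{x}{Rx-Ra}\geq\norm{Rx-Ra}^2+\scal{a}{Rx-Ra}\geq-\norm{a}^2/4.
\end{equation}
If $(y,v)\in E$ and $a=y+v$, then $J_Ba=y$ and $J_{B^{-1}}a=v$. We apply
\eqref{e:firm} to $J_B$ at $S^*x$ and to $J_{B^{-1}}$ at $x$, and we
take the supremum over $E$ in each inequality separately. Since $E$ is
bounded and $C$ is a cone, this gives a constant $\gamma$ such that
\begin{equation}
(\forall x\in\GG)\quad
\scal{x}{Fx}\geq\psi(x)+\norm{P_Cx}^2-\gamma,
\quad\text{where}\quad\psi(x)=\sigma_{E^\square}(x,S^*x).
\end{equation}
The function $\psi$ is positively homogeneous and Lipschitzian, say with
constant $\kappa$. Since $x-P_Cx=\sum_n\max\{\scal{x}{e_n},0\}e_n$ and
$S^*e_n=f_n$, it follows from \eqref{e:dom} by continuity that
$\psi(x-P_Cx)\geq\rho\norm{x-P_Cx}$. Hence
\begin{equation}
\label{e:coer}
\scal{x}{Fx}
\geq\rho\norm{x}-(\rho+\kappa)\norm{P_Cx}+\norm{P_Cx}^2-\gamma
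\geq\rho\norm{x}-\frac{(\rho+\kappa)^2}{4}-\gamma.
\end{equation}
The operator $F$ is continuous and monotone, hence maximally monotone.
If $w\notin\ran F$, Lemma~\ref{l:1}(i) provides a sequence $(x_n)$ with
$\norm{x_n}\to+\infty$ and $\scal{x_n}{Fx_n}\leq\scal{x_n}{w}$, and
\eqref{e:coer} forces $\norm{w}\geq\rho$. Thus $0\in\inte\ran F$.
\end{proof}

\begin{remark}
By \cite[Theorem~8]{Bui}, a maximally monotone operator which is
$3^*$-monotone satisfies Theorem~\ref{t:2}(iii). It is therefore
strongly skew-rectangular.
\end{remark}

In the presence of an interior point, both the cone $C$ and the averages
in \eqref{e:ssr} can be dispensed with.

\begin{corollary}
\label{c:1}
Let $B\colon\GG\to2^{\GG}$ be maximally monotone and suppose that
$\dom B$ or $\ran B$ has nonempty interior. Then the following are
equivalent:
\begin{enumerate}
\item
$B$ is strongly skew-rectangular.
\item
$\ran(S+B)\simeq S(\dom B)+\ran B$ for every skew operator $S$ on $\GG$.
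\item
$B$ is skew-rectangular and $\min\{\norm{e_n},\norm{f_n}\}\to0$ for
every sequence $(e_n,f_n)$ normal to $B$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:2} gives (i)$\Rightarrow$(ii), and \eqref{e:box} gives
(iii)$\Rightarrow$(i).

(ii)$\Rightarrow$(iii): By Theorem~\ref{t:2}, $B$ is skew-rectangular.
If the second assertion fails, extracting and rescaling produces a
normal sequence with $\norm{e_n}=1$ and $\inf\norm{f_n}>0$. After
deleting every other term, the closed span $U$ of the vectors $e_n$ and
$f_n$ has infinite codimension. The operator of Lemma~\ref{l:4}(i)
vanishes on $U^\perp$, and it acts on each plane $\RR e_n+\RR f_n$ as
$\norm{f_n}$ times a quarter turn. It thus maps $U$ bijectively onto
$U$. Split $U^\perp$ into an orthogonal sum of planes and add a quarter
turn on each of them. The result is a bijective skew operator $S$ with
$S^*e_n=f_n$. Then $S(\dom B)+\ran B$ has nonempty interior, whereas
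$\inte\ran(S+B)=\emp$ by Lemma~\ref{l:4}(ii) with $C=\{0\}$. This
contradicts (ii).
\end{proof}

In \cite[Corollary~11]{Bui}, the surjectivity of $A+B$ is obtained when
$B$ is surjective and $3^*$-monotone. The exact condition can be tested
on linear perturbations alone.

\begin{corollary}
\label{c:2}
Let $B\colon\GG\to2^{\GG}$ be maximally monotone. Then the following are
equivalent:
\begin{enumerate}
\item
$A+B$ is surjective for every maximally monotone operator $A$ such that
$\cone(\dom B-\dom A)$ is a closed vector subspace.
\item
$S+B$ is surjective for every skew operator $S$.
\item
$B$ is surjective and strongly skew-rectangular.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (i)$\Rightarrow$(ii). The choice $S=0$ and Corollary~\ref{c:1}
give (ii)$\Rightarrow$(iii). If (iii) holds and $A$ is as in (i), then
Lemma~\ref{l:1}(iii) and Theorem~\ref{t:1}(iii) yield
$\ran(A+B)\simeq\GG$, that is, $\ran(A+B)=\GG$.
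\end{proof}

A bounded linear monotone operator $B$ is $3^*$-monotone if and only if
it is cocoercive, that is, $\norm{By}^2\leq c\scal{y}{By}$ for some $c$
and every $y$; see \cite[Proposition~2]{BH} and
\cite[Proposition~5.1]{BWY}. For such operators, our two properties
reduce to paramonotonicity and to a uniform version of it.

\begin{corollary}
\label{c:3}
Let $B\colon\GG\to\GG$ be linear, bounded, and monotone. Then the
following hold:
\begin{enumerate}
\item
$\cran(A+B)=\overline{\ran A+\ran B}$ for every maximally monotone
operator $A$ if and only if $B$ is skew-rectangular, if and only if
\begin{equation}
\label{e:para}
\scal{y}{By}=0\quad\Longrightarrow\quad By=0.
\end{equation}
\item
$\ran(A+B)\simeq\ran A+\ran B$ for every maximally monotone operator $A$
if and only if $B$ is strongly skew-rectangular, if and only if, for
every bounded sequence $(y_n)$,
\begin{equation}
\label{e:upara}
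\scal{y_n}{By_n}\to0\quad\Longrightarrow\quad By_n\to0.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
In both items, the first equivalence follows from Lemma~\ref{l:1}(iii),
Theorem~\ref{t:2}, and Corollary~\ref{c:1}. Since $B+B^*$ is
self-adjoint and positive,
\begin{equation}
\label{e:sym}
(\forall y\in\GG)\quad
\norm{By+B^*y}^2\leq2\norm{B+B^*}\scal{y}{By}.
\end{equation}

(i): We have $\sigma_{\gra B}(e,f)=0$ if $f=-B^*e$, and
$\sigma_{\GG\times\ran B}(e,f)=0$ if $f=B^*e=0$; each function equals
$+\infty$ elsewhere. Thus \eqref{e:sr} says that $B^*e=0$ whenever
$\scal{e}{Be}=0$. By \eqref{e:sym}, this is \eqref{e:para}.

(ii): For $E=\menge{(y,By)}{\norm{y}\leq\mu}$, we have
$\sigma_E(e,f)=\mu\norm{f+B^*e}$. Hence a bounded sequence $(e_n,f_n)$
with pairwise orthogonal entries is normal to $B$ if and only if
$f_n+B^*e_n\to0$.

Suppose that \eqref{e:upara} holds. Then so does \eqref{e:para}. A
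normal sequence satisfies
$\scal{e_n}{Be_n}=\scal{e_n}{f_n+B^*e_n}\to0$, so $Be_n\to0$. By
\eqref{e:sym}, $B^*e_n\to0$, and thus $f_n\to0$. Corollary~\ref{c:1}
shows that $B$ is strongly skew-rectangular.

Conversely, suppose that \eqref{e:para} holds and that \eqref{e:upara}
fails. There is then a sequence $y_n\weakly y$ with
$\scal{y_n}{By_n}\to0$ and $\inf\norm{By_n}>0$. By \eqref{e:sym},
$By+B^*y=0$, so $By=B^*y=0$ by \eqref{e:para}. The sequences $e_n=y_n-y$
and $f_n=Be_n=By_n$ converge weakly to $0$, their norms are bounded away
from $0$, $\scal{e_n}{f_n}\to0$, and $f_n+B^*e_n\to0$. Lemma~\ref{l:3}
therefore produces a normal sequence which violates
Corollary~\ref{c:1}(iii).
\end{proof}

\begin{example}
\label{ex:1}
The three linear classes are distinct.
\begin{enumerate}
\item
On $L^2(\RR)$, let $(By)(t)=\int_0^{+\infty}\exp(-s^2)y(t-s)\,ds$. The
Fourier multiplier $\chi$ of $B$ is continuous,
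$\operatorname{Re}\chi(\omega)=(\sqrt{\pi}/2)\exp(-\omega^2/4)$, and an
integration by parts shows that $|\omega\chi(\omega)|\to1$ as
$|\omega|\to+\infty$. Hence $|\chi|^2/\operatorname{Re}\chi$ is
unbounded, and $B$ is monotone but not $3^*$-monotone. However, for
every $\varepsilon>0$ there is $c$ such that
$|\chi|^2\leq c\operatorname{Re}\chi+\varepsilon$, and Plancherel's
theorem gives \eqref{e:upara}. Thus $\ran(A+B)\simeq\ran A+\ran B$ for
every maximally monotone operator $A$.
\item
The operator
$B\colon(\xi_j)\mapsto(\xi_j/j)+(-\xi_2,\xi_1,-\xi_4,\xi_3,\ldots)$ on
$\ell^2$, taken from \cite[Example~5.5]{BWY}, satisfies \eqref{e:para}.
The canonical basis shows that it does not satisfy \eqref{e:upara}.
\end{enumerate}
\end{example}

One might expect the exact hypothesis to be \eqref{e:3star} with an
error term $o(\norm{y})$. The next example shows that even this is too
restrictive.

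\begin{example}
\label{ex:2}
Let $\GG=\RR\oplus\ell^2$, let
$\varphi\colon\ell^2\to\RR\colon
(\xi_j)\mapsto(\sum_j(1-j^{-2})\xi_j^2)^{1/2}$, and set
\begin{equation}
B\colon\GG\to\GG\colon(\tau,x)\mapsto(\tau-2\varphi(x),x).
\end{equation}
Then $A+B$ is surjective for every maximally monotone operator $A$. Yet,
for $s=(1,0)\in\ran B$,
\begin{equation}
\label{e:lin}
\liminf_{\norm{y}\to+\infty}\frac{\scal{y}{By-s}}{\norm{y}}
\leq-\frac{1}{\sqrt{2}}.
\end{equation}
\end{example}
\begin{proof}
The operator $B$ is continuous, bijective, and positively homogeneous.
It is monotone because $\varphi$ is $1$-Lipschitzian. For $y=(\tau,x)$,
\begin{equation}
\label{e:form}
\scal{y}{By}=\tau^2-2\tau\varphi(x)+\norm{x}^2
=(\tau-\varphi(x))^2+\norm{x}^2-\varphi(x)^2,
\end{equation}
which vanishes only if $y=0$. Let $\scal{e}{f}=0$ and $y=J_B(e+f)$.
Expanding the identity $\scal{e-y}{f-By}=-\norm{e-y}^2$, we get
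\begin{equation}
\label{e:res}
\norm{e-y}^2+\scal{y}{By}=\scal{e}{By}+\scal{y}{f}.
\end{equation}
If $\sigma_{\gra B}(e,f)$ is finite, it is zero by homogeneity, and
\eqref{e:res} gives $e=y=0$. Hence $B$ is skew-rectangular by
Remark~\ref{r:1}(iii).

Now let $(e_n,f_n)$ be normal to $B$ and set
$y_n=(\tau_n,x_n)=J_B(e_n+f_n)$. The sequence $(y_n,By_n)$ is bounded,
so \eqref{e:res} yields $e_n-y_n\to0$ and $\scal{y_n}{By_n}\to0$. Thus
$y_n\weakly0$ and $\tau_n\to0$. By \eqref{e:form}, $x_n\to0$, and
therefore $e_n\to0$. The first assertion follows from
Corollaries~\ref{c:1} and~\ref{c:2}.

Finally, let $(\delta_n)$ be the canonical basis of $\ell^2$ and set
$z_n=n(\varphi(\delta_n),\delta_n)$. Then $\scal{z_n}{Bz_n}=1$ and
$\scal{z_n}{s}/\norm{z_n}\to1/\sqrt{2}$, which proves \eqref{e:lin}.
\end{proof}

Our last example separates the two classes in the plane, and it accounts
for the assumptions placed on the terms indexed by $K_1$.

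\begin{example}
\label{ex:3}
Let $C=\RR\times[0,+\infty[$ and
\begin{equation}
B\colon\RR^2\to2^{\RR^2}\colon(\xi_1,\xi_2)\mapsto
(2\xi_1\xi_2,\,\xi_2-\xi_1^2)+N_C(\xi_1,\xi_2).
\end{equation}
Then the following hold:
\begin{enumerate}
\item
$B$ is maximally monotone, surjective, and strongly skew-rectangular,
but it is not $3^*$-monotone.
\item
Condition \eqref{e:cq} cannot be omitted from
Theorem~\ref{t:1}(ii)--(iii).
\item
In those statements, the operators $(L_k)_{k\in K_1}$ cannot be allowed
to be set-valued.
\end{enumerate}
\end{example}
\begin{proof}
(i): For $\xi$ and $\xi'$ in $C$, the single-valued part of $B$
contributes $(\xi_1-\xi'_1)^2(\xi_2+\xi'_2)+(\xi_2-\xi'_2)^2\geq0$ to
the monotonicity inequality, so $B$ is monotone. Let
$(\alpha,\beta)\in\RR^2$. The inclusion $(\alpha,\beta)\in\xi+B\xi$
reduces to $\xi_1=\alpha/(1+2\xi_2)$ and
\begin{equation}
\beta\in2\xi_2-\alpha^2/(1+2\xi_2)^2+N_{[0,+\infty[}(\xi_2),
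\end{equation}
which is solvable by the intermediate value theorem. Hence $B$ is
maximally monotone by Minty's theorem. If $\alpha\neq0$, there is
$\xi_2>0$ with $\xi_2-\alpha^2/(4\xi_2^2)=\beta$, and then
$(\alpha,\beta)\in B(\alpha/(2\xi_2),\xi_2)$. Also
$(0,\beta)\in B(0,\max\{\beta,0\})$. So $B$ is surjective.

Let $e=(e_1,e_2)$ and $f=(f_1,f_2)$ be orthogonal, with
$\sigma_{\gra B}(e,f)<+\infty$. Then
\begin{equation}
-e_2\xi_1^2+(f_1+2e_1\xi_2)\xi_1+(e_2+f_2)\xi_2
\end{equation}
is bounded above on $C$, whence $e_2\geq0$. If $e_2>0$, maximizing over
$\xi_1$ shows that $e_1=0$ and $f_2\leq-e_2$, contrary to
$\scal{e}{f}=0$. Hence $e_2=0$. In turn $f_1+2e_1\xi_2=0$ for every
$\xi_2\geq0$, and $e=0$. By Remark~\ref{r:1}(ii)--(iii), $B$ is strongly
skew-rectangular. Finally, \eqref{e:3star} fails for $d=(0,0)$ and
$s=(1,0)$, since $y=(t,0)$ and $v=(0,-t^2)\in By$ give
$\scal{y-d}{v-s}=-t$.

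(ii): For $A=N_{\RR\times\{0\}}$, the operator $A+B=A$ is maximally
monotone with range $\{0\}\times\RR$, whereas
$A(\dom B)+\ran B=\RR^2$.

(iii): The operator $B^{-1}$ is strongly skew-rectangular and has full
domain. Let $L\colon(\xi_1,\xi_2)\mapsto\{\xi_1\}\times\RR$ and
$A\colon(\xi_1,\xi_2)\mapsto(-\xi_2,\xi_1)$. Then $L^*$ is the
restriction of $\Id$ to $\RR\times\{0\}$, and
$A+L^*\circ B^{-1}\circ L=A+N_{\{0\}\times\RR}=N_{\{0\}\times\RR}$ is
maximally monotone with range $\RR\times\{0\}$. However, $D=\RR^2$ and
$A(D)=\RR^2$.
\end{proof}

\begin{remark}
We have not treated single-valued unbounded operators $L_k$ for
$k\in K_1$. Nor do we claim a version for reflexive Banach spaces, where
\eqref{e:bui} holds for $3^*$-monotone operators
\cite[Remark~9(iv)]{Bui}: both \eqref{e:ssr} and Lemma~\ref{l:4} rely on
orthogonality.
\end{remark}

\end{document}
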